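# Minimax Estimation of Additive Models with Homogeneous Components of Known or Unknown Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity lowers by one the dimension of each component of an additive regression $f_1(X)+f_2(Z)$, where $X\in\mathbb R^d$ and $Z\in\mathbb R^s$. We determine how accurately $f_1$ can be estimated for all $d,s\ge2$. Suppose that, in numeraire coordinates, the design density is bounded away from zero on a box, the density and both components have bounded second derivatives, and the error variance is bounded. Then the minimax rate is
$$\max\{n^{-2/(d+3)},\ n^{-8/(d+s+6)}\},$$
so the rate available when $f_2$ is known is attainable exactly when $s\le 3d+6$. The degrees of homogeneity must be bounded and not both close to zero. They need not be known, provided a component of unknown degree stays away from the zero function. For $s<3d+6$, under mild further conditions on the errors, a version of our estimator is asymptotically normal with the bias and variance of the optimally weighted oracle smoother. We prove these results for general Hölder classes in which the density is at least as smooth as $f_2$.

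## 1 Introduction

Economic theory seldom supplies a functional form, but it often supplies homogeneity. A cost function, for instance, is linearly homogeneous in input prices, and the degree of a homogeneous production function measures returns to scale. When the response is a total over two activities, this leads to the model
$$Y_i=f_1(X_{1i},\dots,X_{di})+f_2(Z_{1i},\dots,Z_{si})+\varepsilon_i, \tag{1.1}$$
with $f_j$ homogeneous of degree $\alpha_j$. If $f_2$ and $\alpha_1$ were known, a twice differentiable $f_1$ could be estimated at the *oracle rate* $n^{-2/(d+3)}$; see Tripathi and Kim (2003).

Härdle, Kim and Tripathi (2000), henceforth HKT, estimate (1.1) for known degrees by marginally integrating a local linear fit. Their Theorem 3 gives a normal limit under conditions that include $h_2^{s-1}/h_1^2\to\infty$, where $h_j$ is the bandwidth for $f_j$. Its bias contains a term of order $h_2^2$. Unless that term vanishes, the oracle rate requires $h_2=O(h_1)$, and the two requirements together force $s=2$.

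Later work has established oracle properties in related models. Horowitz, Klemelä and Mammen (2006) treat additive models, and Lee, Mammen and Park (2012) treat varying coefficient models, both with univariate components. Efromovich (2013), van de Geer and Muro (2014) and Wahl (2014) allow one additive component to be much more complex than the other.

The closest result is Theorem 3 of Wahl (2014), in which the nuisance component contributes a product of two approximation errors. Take an ordinary additive model with effective dimensions $d-1$ and $s-1$ and twice differentiable functions. The product is then of order $n^{-4/(s-1)}$ up to logarithms, which is negligible when $s\le 2d+6$. Wahl needs smoothness of the density only in the nuisance direction, whereas HKT assume joint smoothness.

We show that under joint smoothness the true boundary is $s=3d+6$, and that beyond it the minimax rate is $n^{-8/(d+s+6)}$. The upper and lower bounds match up to constants. Strictly inside the boundary, and under mild conditions on the errors, we also recover the oracle's limiting distribution. None of this requires the degrees to be known, as long as they are identified in the sense of condition A4 below.

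Several of our tools are borrowed.

- Pairwise differencing is studied by Honoré and Powell (2005). The bias reduction by twicing follows Newey, Hsieh and Robins (2004) and Giné and Nickl (2008).
- Resmoothing an undersmoothed fit follows Horowitz, Klemelä and Mammen (2006).
- Second order U-statistics and mixture lower bounds come from Robins et al. (2008, 2009). Kennedy et al. (2024) use them to obtain a two-regime rate for treatment effects, where target and nuisance share their arguments.
- For lower bounds built on sparse clusters of design points, or on densities bounded away from zero, see Shen et al. (2020), Aronow and Lopatto (2026) and Hou and Li (2026).

The step that enlarges the oracle region is to match observations at a different distance for each resolution level of $f_1$.

Section 2 describes the estimator, and Section 3 states the results. Section 4 specializes them to a production function, and Section 5 concludes. The proofs are in the Appendix.

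## 2 Estimation

### 2.1 Numeraire Approach and Pairwise Differencing

Let $p=d-1\ge1$ and $q=s-1\ge1$. Following HKT, put $U=(X_1,\dots,X_p)/X_d$ and $V=(Z_1,\dots,Z_q)/Z_s$. Then (1.1) becomes
$$Y=X_d^{\alpha_1}\beta_1(U)+Z_s^{\alpha_2}\beta_2(V)+\varepsilon. \tag{2.1}$$
We write $f$ for the regression function. A generic value of $(X_d,Z_s,U,V)$ is $\xi=(\zeta,v)$, where $\zeta=(x_d,z_s,u)$. The design has a density $\pi$ on
$$\Xi=\mathcal Z\times[0,1]^q,\qquad \mathcal Z=[1,2]^2\times[0,1]^p .$$
We estimate $f_1$ on the set $\mathcal X$ of points $x$ with $(x_d,u)\in[1,2]\times[0,1]^p$.

The Hölder norm $\|\cdot\|_{C^a}$ controls the derivatives up to order $\lceil a\rceil-1$ and the Hölder constant, with exponent $a+1-\lceil a\rceil$, of the highest ones. On a box it is the infimum of this norm over extensions to the whole space. The smoothness indices of $\beta_1,\beta_2,\pi$ are $r,t,\gamma$. Set $\nu=t+\gamma$, $m=\max(r,\nu)$ and
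$$\rho_{1n}=n^{-1/(2+p/r)},\qquad \rho_{2n}=n^{-2/(2+p/m+q/\nu)},\qquad \rho_n=\max(\rho_{1n},\rho_{2n}). \tag{2.2}$$

After dividing (2.1) by $Z_s^{\alpha_2}$, the term $\beta_2(V)$ nearly cancels in the difference of two observations whose $V$'s are within distance $\ell$. With a suitable kernel the remaining bias is $O(\ell^\nu)$.

For the detail of $\beta_1$ at resolution $2^{-j}$ there is a second bound, $O(\ell^t2^{-j\gamma})$. The reason is that a smooth density can correlate fast oscillations in $U$ with $V$ only weakly. Hence $\ell$ may grow with $j$. This supplies more pairs at the fine levels, where the variance would otherwise be largest.

### 2.2 Two-Step Procedure

The procedure is defined for large $n$ and uses the constants in conditions A1–A4 of Section 3. Let $S=\lceil\log\log n\rceil$. Split the sample into blocks $I_0,\dots,I_{S-1}$ of size $\lfloor n/\log n\rfloor$ and a block $I_S$ containing the rest. If a degree is known, it is held at its true value and the corresponding coordinate is deleted from all vectors below.

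**Step 1: a rough pilot.** Let
$$\kappa_0=\frac{p}{(2r+p)(2p+2q+7)},\qquad \kappa_1=\tfrac12\kappa_0\min(1,r,t),\qquad G=\lceil n^{\kappa_0}\rceil .$$
Cut $\Xi$ into cubes $Q$ of side $1/G$ and compute
$$\frac1{|Q|\,|I_0|}\sum_{i\in I_0}Y_i^k\,1\{\xi_i\in Q\},\qquad k=0,1. \tag{2.3}$$
Among parameters satisfying A2–A4, choose $(\bar\pi,\bar\alpha,\bar\beta_1,\bar\beta_2)$ to minimize, to within $1/G$, the largest discrepancy between (2.3) and the averages of $\bar\pi\bar f^k$ over the cubes. Here $\bar f$ is the implied regression function. Searching over a countable dense set makes this choice measurable.

**Step 2: pairwise updates.** Let $\mathcal P_j$ be the space of piecewise polynomials of degree at most $\lceil\max(r,\gamma)\rceil$ on the dyadic cubes of side $2^{-j}$ in $[0,1]^p$. Let $\Pi_j$ be the $L_2(du)$ projection on $\mathcal P_j$, with kernel $\Pi_j(u,u')$.

Given a bias level $\tau$, let $J$ be the least integer with $2^{-Jr}\le\tau$. If $q>p$, let $j_0$ be the least integer with $2^{-j_0m}\le\tau$. Otherwise let $j_0=J$. Put $D_{j_0}=\Pi_{j_0}$ and $D_j=\Pi_j-\Pi_{j-1}$ for $j_0<j\le J$. With $\chi=(1+p/q)/2$, define
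$$\ell_j=\min\{n^{-1/(2q)},\ \tau^{1/\nu}2^{\chi(j-j_0)}\},\qquad \lambda=2^{-j_0p/q},\qquad \ell_*=\lambda\ell_{j_0}. \tag{2.4}$$

Let $H^0$ be a bounded, even, compactly supported kernel on $\mathbb R^q$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $H=2H^0-H^0*H^0$ and $H_\ell=\ell^{-q}H(\cdot/\ell)$.

For a function $g$ on a box, $g^{[b]}$ denotes its nearest-point extension convolved with a smooth, compactly supported probability kernel of bandwidth $b$. Set $\tilde\beta_2=\bar\beta_2^{[\lambda]}$ and
$$A=x_d^{\bar\alpha_1}z_s^{-\bar\alpha_2},\qquad \phi_1=A\,\bar\beta_1(u)\log x_d,\qquad \phi_2=\tilde\beta_2(v)\log z_s .$$
For a function $g$ of $u$ and $\delta\in\mathbb R^2$, write $\Phi(g,\delta)=Ag+\delta_1\phi_1+\delta_2\phi_2$.

A trial value $\theta=(g,\tilde\alpha)$ in $\mathcal H=\mathcal P_J\times\mathbb R^2$ has residuals $e_i=Z_{si}^{-\tilde\alpha_2}\{Y_i-X_{di}^{\tilde\alpha_1}g(U_i)\}$. For a weight function $w$ and a block $I$ of size $N$, let
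$$\mathbb U_\ell(\phi)=\frac1{N(N-1)}\sum_{i\ne k\in I}w(\xi_i)w(\xi_k)H_\ell(V_i-V_k)\,\phi(\xi_i)(e_i-e_k).$$
The score is the following element of $\mathcal H$:
$$\Psi_I(\theta)=\Big(u\mapsto\sum_{j=j_0}^J\mathbb U_{\ell_j}\big(AD_j(u,\cdot)\big),\ \ \mathbb U_{\ell_*}(\phi_1),\ \ \mathbb U_{\ell_*}(\phi_2)\Big).$$

We approximate its slope from the pilot. Define the symmetric form
$$\bar B(\phi,\mu)=\iiint (w\bar\pi)(\zeta,v)\,(w\bar\pi)(\zeta',v)\,\phi(\zeta,v)\{\mu(\zeta,v)-\mu(\zeta',v)\}\,d\zeta\,d\zeta'\,dv$$
and the operator
$$T\vartheta=\Big(u\mapsto\bar B\big(A\Pi_J(u,\cdot),\Phi\vartheta\big),\ \ \bar B(\phi_1,\Phi\vartheta),\ \ \bar B(\phi_2,\Phi\vartheta)\Big).$$
Lemma 2 shows that $T$ is invertible on $\mathcal H$. Starting from $\theta_0=(0,\bar\alpha)$, compute
$$\theta_l=\theta_{l-1}+T^{-1}\Psi_{I_l}(\theta_{l-1}),\qquad l=1,\dots,S. \tag{2.5}$$
After each update, truncate the $j$th degree to the interval $\bar\alpha_j\pm n^{-\kappa_1}$. Write $\theta_S=(\hat g,\hat\alpha)$.

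We use two versions of this procedure. Fix a cube $\mathcal V$ in the interior of $[0,1]^q$ with volume at least $1-1/(4L^4)$.

*Basic version.* Take $\tau=\rho_n$. Let $w$ be a fixed smooth function of $v$, with values in $[0,1]$, equal to one on $\mathcal V$ and zero outside $[0,1]^q$. The estimator is $\hat f_1(x)=x_d^{\hat\alpha_1}\hat g(u)$, with $\hat g$ truncated to $[-L,L]$.

*Weighted version.* Take $\tau=\rho_n/\log^3n$. Compute (2.3) with $k=2$ on cubes of side $1/\lceil\log n\rceil$, divide by $\bar\pi$, subtract $\bar f^2$, and truncate to $[1/L,L]$. Call the result $\bar\sigma^2$, and put
$$\bar\omega=z_s^{2\bar\alpha_2}/\bar\sigma^2,\qquad \bar w=\bar\omega\Big/\Big(\int\bar\omega\bar\pi\,d\zeta\Big)^{1/2},\qquad b=(\log n)^{-1/\gamma}.$$
Let $w$ be $\bar w^{[b]}$ times a smooth cutoff in $v$ with values in $[0,1]$. The cutoff equals one on $[b,1-b]^q$, vanishes outside $[0,1]^q$, and has derivatives of order $k$ bounded by $C_kb^{-k}$. For a Lipschitz, compactly supported kernel $K$ on $\mathbb R^p$ with integral one, and $K_h=h^{-p}K(\cdot/h)$, the estimator is
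$$\check f_1(x)=x_d^{\hat\alpha_1}\int K_h(u'-u)\,\hat g(u')\,du'.$$

Both estimators are homogeneous by construction.

## 3 Asymptotic Theory

Fix $L\ge2$, $r>0$ and $0<t\le\gamma$. We impose the following conditions.

**A1.** The observations are iid, $E(\varepsilon\mid\xi)=0$, and $\sigma^2(\xi)=E(\varepsilon^2\mid\xi)\le L$.

**A2.** The design is supported on $\Xi$, with $\pi\ge1/L$ and $\|\pi\|_{C^\gamma}\le L$.

**A3.** $\|\beta_1\|_{C^r}\le L$ and $\|\beta_2\|_{C^t}\le L$.

**A4.** $\max_j|\alpha_j|\le L$ and $|\alpha_1|+|\alpha_2|\ge1/L$. For each $j$, either $\alpha_j$ is known or $\|\beta_j\|_2\ge1/L$.

Condition A4 secures identification. Two components of degree zero can exchange a constant, and the zero function is homogeneous of every degree. Let $\mathscr P$ be the class of laws satisfying A1–A4, with any known degree fixed at its given value.

**Theorem 1.** *There is a constant $C$ such that, for all large $n$,*
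$$\sup_{P\in\mathscr P}\ \sup_{x\in\mathcal X}\ E\{\hat f_1(x)-f_1(x)\}^2\le C\rho_n^2 .$$

The next result shows that no estimator has a better rate.

**Theorem 2.** *Let both degrees be known and satisfy A4, and let $x\in\mathcal X$ have $u\in(0,1)^p$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde f_1}\sup_{P\in\mathscr P}E\{\tilde f_1(x)-f_1(x)\}^2\ge c\rho_n^2,\qquad 
\inf_{\tilde f_1}\sup_{P\in\mathscr P}E\iint(\tilde f_1-f_1)^2\,dx_d\,du\ge c\rho_n^2 .$$
*Both bounds hold on the subclass with bounded errors and $\beta_1,\beta_2\ge1/2$. They therefore also hold when degrees are unknown.*

Thus $\rho_n$ is the minimax rate, and it equals the oracle rate $\rho_{1n}$ if and only if
$$\frac q\nu\ \le\ 2+\frac{2p}r-\frac pm . \tag{3.1}$$
A product of approximation errors, as in Wahl (2014), leads to the condition $q/\nu<2+p/r$. The right side of (3.1) exceeds $2+p/r$ whenever $r<t+\gamma$, and in particular whenever the three smoothness indices agree. The smoothness assumed by HKT gives the following.

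**Corollary 3.** *Under A1–A4 with $r=t=\gamma=2$, the minimax rate for $f_1$, at interior points and in $L_2$, is*
$$\max\{n^{-2/(d+3)},\ n^{-8/(d+s+6)}\}.$$
*The oracle rate is attainable if and only if $s\le3d+6$. The same holds for $f_2$ with $d$ and $s$ interchanged.*

For the limiting distribution we add one condition.

**A5.** $\sigma^2$ is continuous, $\sigma^2\ge1/L$, and $E(|\varepsilon|^{2+\varrho}\mid\xi)$ is bounded for some $\varrho\in(0,2]$.

Let $p_U$ be the density of $U$, and define
$$\mathcal I(u)=p_U(u)\,E\{X_d^{2\alpha_1}/\sigma^2(\xi)\mid U=u\}.$$

**Theorem 4.** *Assume A1–A5 and strict inequality in (3.1). Let $x\in\mathcal X$ have $u\in(0,1)^p$, and let $h=c_nn^{-1/(2r+p)}$ with $(\log n)^{-1/r}\le c_n=O(1)$. Put*
$$BIAS(x)=x_d^{\alpha_1}\Big\{\int K_h(u'-u)\beta_1(u')\,du'-\beta_1(u)\Big\}.$$
*Then:*

*(i)*
$$\check f_1(x)-f_1(x)-BIAS(x)=\frac{x_d^{\alpha_1}}{n\,\mathcal I(u)}\sum_{i=1}^nK_h(U_i-u)\frac{X_{di}^{\alpha_1}\varepsilon_i}{\sigma^2(\xi_i)}+o_p\big((nh^p)^{-1/2}\big);$$

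*(ii)*
$$\sqrt{nh^{d-1}}\,\{\check f_1(x)-f_1(x)-BIAS(x)\}\xrightarrow{d}N\Big(0,\ \frac{x_d^{2\alpha_1}\|K\|_2^2}{\mathcal I(u)}\Big).$$

For $r=t=\gamma=2$ the theorem covers every $s<3d+6$. Suppose also that $\beta_1$ is twice continuously differentiable, and that $K$ is a product of copies of a symmetric density with variance $\mu_K^2$. Then
$$BIAS(x)=\tfrac12h^2\mu_K^2\,x_d^{\alpha_1}\operatorname{tr}D^2\beta_1(u)+o(h^2).$$
This bias and the variance in (ii) are those of the local linear fit with weights $1/\sigma^2$, computed by someone who knows $f_2$, $\alpha_1$ and $\sigma^2$. The curvature of $\beta_2$ does not appear. Taking $c_n\to0$ makes the bias negligible.

The variance is never larger than the one stated in Theorem 3 of HKT. To see this, let $p_W$ and $p_V$ be the densities of $(U,V)$ and $V$, and put $\mathcal I(u,v)=p_W(u,v)E(X_d^{2\alpha_1}\sigma^{-2}\mid u,v)$. Two applications of the Cauchy–Schwarz inequality give
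$$\int\frac{p_V^2(v)}{p_W(u,v)}\frac{E(X_d^{2\alpha_1}\sigma^2\mid u,v)}{E^2(X_d^{2\alpha_1}\mid u,v)}\,dv\ \ge\ \int\frac{p_V^2(v)}{\mathcal I(u,v)}\,dv\ \ge\ \frac1{\mathcal I(u)} .$$
The left side is the variance factor of HKT.

## 4 Application

### 4.1 Setup

A component that is not homogeneous is also covered. Regard its arguments as the ratios $U$ (or $V$), attach an artificial numeraire drawn independently and uniformly from $[1,2]$, and set its degree to zero. Theorems 1 and 4 then apply directly. So does Theorem 2, because in its proof a numeraire of degree zero is uniform and independent of all other variables.

HKT model livestock output as an unrestricted function of family labor plus a linearly homogeneous function of four variable inputs. Consider this specification with $k\ge2$ variable inputs and unknown returns to scale. The target is the family labor component, so $p=1$, $\alpha_1=0$ and $q=k-1$.

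### 4.2 Results

Under A1–A4 with $r=t=\gamma=2$, the minimax rate for the family labor component is
$$\max\{n^{-2/5},\ n^{-8/(k+8)}\}.$$
The univariate rate is therefore attainable with up to twelve variable inputs, and not with thirteen. With up to eleven inputs, and under A5, the oracle normal limit holds. This includes the case $k=4$ of HKT, without their assumption of constant returns. These are statements about the specification; we have not reanalyzed their data.

## 5 Conclusion

We have found the minimax rate for one homogeneous component of a two-component additive model, in every dimension, when the design density is at least as smooth as the other component. Unknown degrees that satisfy A4 do not change the rate. Strictly inside the oracle region they do not change the limiting distribution either.

The procedure uses the smoothness indices and was designed for theoretical accuracy rather than computational convenience. We have not treated adaptation to unknown smoothness, the case $t>\gamma$, or limiting distributions on and beyond the boundary (3.1).

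## Appendix

Throughout, $n$ is large. The positive constants $C,c,\kappa$ may change from line to line, and in Lemmas 1–4 they are uniform over $\mathscr P$. Powers of $\log n$ are absorbed into $n^{-\kappa}$.

Let $\Lambda=1$ in the basic version and $\Lambda=\log n$ in the weighted version. In both, $w$ is determined by $I_0$, vanishes for $v\notin[0,1]^q$, and satisfies
$$0\le w\le C,\qquad w\ge c\ \text{ on }\mathcal Z\times\mathcal V,\qquad \|w\|_{C^\gamma}\le C\Lambda .$$
Extend $\pi$ and $\beta_2$ to the whole space with norms at most $2L$. Then $\varpi=w\pi$ has $C^\gamma$ norm at most $C\Lambda$ on $\mathcal Z\times\mathbb R^q$.

We use the elementary bounds
$$\|\Pi_j(u,\cdot)\|_1\le C,\qquad \|\Pi_j(u,\cdot)\|_2\le C2^{jp/2},\qquad \|\Pi_jg-g\|_\infty\le C2^{-ja}\|g\|_{C^a}\quad(a\le \max(r,\gamma)).$$
By Taylor's theorem, $\|H_\ell*g-g\|_\infty\le C\ell^a\|g\|_{C^a}$ for $a\le\gamma$, and the same holds for $H^0$.

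**Lemma 1. (Pilot Estimates)** *There is an event $\mathcal E$, determined by $I_0$, with $P(\mathcal E^c)\le\rho_{1n}^2$, on which*
$$\|\bar\pi-\pi\|_\infty+|\bar\alpha-\alpha|+\|\bar\beta_1-\beta_1\|_\infty+\|\bar\beta_2-\beta_2\|_\infty\le n^{-\kappa_1}.$$

*Proof.* Let $\mathcal E$ be the event that every quantity in (2.3) is within $1/G$ of its mean. There are $2G^{p+q+2}$ of them, each with variance at most $CG^{p+q+2}\log n/n$. By Chebyshev's inequality and the choice of $\kappa_0$,
$$P(\mathcal E^c)\le CG^{2p+2q+6}\log n/n=o(\rho_{1n}^2).$$

On $\mathcal E$, the cube averages of $\bar\pi\bar f^k$ and $\pi f^k$ differ by at most $3/G$. These functions are Hölder of order $\min(1,r,t)$, and both densities are bounded below. Hence
$$\|\bar\pi-\pi\|_\infty+\|\bar f-f\|_\infty=O(\eta),\qquad \eta=n^{-2\kappa_1}.$$
By additivity there is a number $c_0$ with $\bar f_1-f_1=c_0+O(\eta)$ and $\bar f_2-f_2=-c_0+O(\eta)$ uniformly.

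We claim that $c_0=O(\eta)$. Suppose $|\alpha_1|\ge1/(2L)$; the other case is symmetric. If $\alpha_1$ is known, the claim follows by comparing $x_d=1$ and $x_d=2$. Otherwise choose $u$ with $|\beta_1(u)|\ge1/L$, and put $y=2^{\alpha_1/2}$ and $\bar y=2^{\bar\alpha_1/2}$. Differencing over $x_d=1,\sqrt2,2$ gives
$$\bar\beta_1(u)(\bar y-1)=\beta_1(u)(y-1)+O(\eta),\qquad \bar\beta_1(u)(\bar y-1)\bar y=\beta_1(u)(y-1)y+O(\eta).$$
Since $|\beta_1(u)(y-1)|\ge c$, we get $\bar y=y+O(\eta)$ and then $\bar\beta_1(u)=\beta_1(u)+O(\eta)$. Setting $x_d=1$ proves the claim.

Thus $\bar f_j-f_j=O(\eta)$ for both $j$. Setting the numeraire to one gives $\|\bar\beta_j-\beta_j\|_\infty=O(\eta)$. If $\alpha_j$ is unknown, setting it to two at a point where $|\beta_j|\ge1/L$ gives $\bar\alpha_j-\alpha_j=O(\eta)$. ∎

In Lemmas 2–4 we condition on $I_0$ and work on $\mathcal E$. For a random variable, $\|\cdot\|$ is the conditional root mean square. For a random pair $\vartheta=(g,\delta)$, put
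$$\|\vartheta\|_*=\sup_u\|g(u)\|+\|\,|\delta|\,\| .$$
The space $\mathcal H$ carries the inner product of $L_2(du)\times\mathbb R^2$, with norm $|\cdot|_{\mathcal H}$.

Since $\lambda\le n^{-\kappa}$, the function $\tilde\beta_2$ is uniformly within $n^{-\kappa}$ of both $\bar\beta_2$ and $\beta_2$ on $[0,1]^q$. Its $C^{\min(t,1)}$ norm is bounded, and its $C^\gamma$ norm is at most $C\lambda^{-\gamma}$.

**Lemma 2. (The Operator $T$)**

*(i) $T$ is symmetric on $\mathcal H$, and $\langle\vartheta,T\vartheta\rangle\ge c|\vartheta|_{\mathcal H}^2$.*

*(ii) For bounded $g$, we have $T(g,\delta)=(\Pi_J(\bar{\mathcal I}g+g^\dagger),\delta^\dagger)$, where $\|g^\dagger\|_\infty+|\delta^\dagger|\le C(\|g\|_1+|\delta|)$ and*
$$\bar{\mathcal I}(u)=\iiint A^2w\bar\pi\,\Big(\int (w\bar\pi)(\zeta',v)\,d\zeta'\Big)\,dx_d\,dz_s\,dv\in[c,C].$$

*(iii) $\|T\vartheta\|_*\le C\|\vartheta\|_*$, and $\|T^{-1}\vartheta\|_*\le C\|\vartheta\|_*$ for $\mathcal H$-valued $\vartheta$.*

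*Proof.* (i) For $\vartheta,\vartheta'\in\mathcal H$ we have $\langle\vartheta',T\vartheta\rangle=\bar B(\Phi\vartheta',\Phi\vartheta)$. Symmetrizing in $(\zeta,\zeta')$ shows that
$$\bar B(\Phi\vartheta,\Phi\vartheta)\ge c\int_{\mathcal V}\ \inf_{c'\in\mathbb R}\int_{\mathcal Z}(\Phi\vartheta-c')^2\,d\zeta\,dv .$$
The four functions $A$, $A\log x_d$, $\log z_s$ and $1$ are linearly independent on $[1,2]^2$. Indeed, in logarithmic coordinates $A$ is a nonconstant exponential, and a nonzero polynomial multiple of it is not a polynomial. By compactness, their Gram matrix is uniformly positive definite over the degrees allowed by A4.

Applying this for each fixed $(u,v)$, the right side above is at least
$$c\int_{\mathcal V}\int\{g(u)^2+\delta_1^2\bar\beta_1(u)^2+\delta_2^2\tilde\beta_2(v)^2\}\,du\,dv .$$
By A3, A4 and the choice of $\mathcal V$, this is at least $c|\vartheta|_{\mathcal H}^2$.

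(ii) In $\bar B(A\Pi_J(u,\cdot),\Phi\vartheta)$, the term $Ag$ evaluated at $(\zeta,v)$ gives $\Pi_J(\bar{\mathcal I}g)$. Every other term, including those in $\delta^\dagger$, is either proportional to a coordinate of $\delta$ or integrates $g$ against a bounded function.

(iii) The first bound follows from (ii) and Minkowski's inequality. For the second, let $T(g,\delta)=\vartheta=(g',\delta')$ with $(g,\delta)\in\mathcal H$. By (i), $|(g,\delta)|_{\mathcal H}\le C|\vartheta|_{\mathcal H}$.

Let $Q$ be the dyadic cube of side $2^{-J}$ containing $u$. Take the inner product of the identity in (ii) with $g1_Q\in\mathcal P_J$. This yields
$$c\|g\|_{L_2(Q)}\le\|g'\|_{L_2(Q)}+C|Q|^{1/2}|\vartheta|_{\mathcal H}.$$
Since $g$ is a polynomial of fixed degree on $Q$,
$$g(u)^2\le C|Q|^{-1}\int_Qg^2\le C|Q|^{-1}\int_Qg'^2+C|\vartheta|_{\mathcal H}^2 .$$
Taking expectations completes the proof. ∎

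Now write $\mathcal M\mu(v)=\int\varpi\mu\,d\zeta$, and define
$$B_\ell(\phi,\mu)=\int\phi\,\varpi\,\{\mu\,(H_\ell*\mathcal M1)-H_\ell*\mathcal M\mu\}\,d\xi . \tag{A.1}$$
This is the mean of $\mathbb U_\ell(\phi)$ when the residuals have regression function $\mu$. Let $B_0$ be (A.1) with the convolutions omitted. Thus $B_0$ is $\bar B$ with $\pi$ in place of $\bar\pi$. Finally, put
$$\upsilon_n=(2^{Jp}/n)^{1/2},\qquad \varsigma_n=n^{-1}\sum_{j=j_0}^J2^{jp/2}\ell_j^{-q/2}.$$

**Lemma 3. (Matching Bias and Bandwidths)**

*(i) Uniformly in $u$,*
$$\sum_{j=j_0}^J|B_{\ell_j}(AD_j(u,\cdot),\beta_2)|+|B_{\ell_*}(\phi_1,\beta_2)|+|B_{\ell_*}(\phi_2,\beta_2)|\le C\Lambda^2\tau .$$

*(ii) In the basic version, $\upsilon_n\le C\rho_{1n}$ and $\varsigma_n\le C(\rho_{2n}+n^{-\kappa}\rho_{1n})$. In the weighted version these bounds hold up to a power of $\log n$.*

*Proof.* (i) Since $\mathcal M\beta_2=\beta_2\mathcal M1$,
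$$B_\ell(\phi,\beta_2)=\int(\beta_2\mathcal M\phi)(H_\ell*\mathcal M1-\mathcal M1)-\int\mathcal M\phi\,\{H_\ell*(\beta_2\mathcal M1)-\beta_2\mathcal M1\}. \tag{A.2}$$
For $g_1,g_2$ supported in $[0,1]^q$, the definition of $H$ and the evenness of $H^0$ give
$$\int g_1(g_2-H_\ell*g_2)=\int(g_1-H^0_\ell*g_1)(g_2-H^0_\ell*g_2).$$
Each integral in (A.2) pairs a $C^t$ function with a $C^\gamma$ function. This gives the first bound in
$$|B_\ell(\phi,\beta_2)|\le C\Lambda\min\big\{\ell^\nu\|\mathcal M\phi\|_{C^\gamma},\ \ell^t\|\mathcal M\phi\|_\infty\big\}. \tag{A.3}$$
The second bound follows from (A.2) directly, because $t\le\gamma$.

For $\phi=AD_j(u,\cdot)$, the value $\mathcal M\phi(v)$ is $D_j$ applied to the function $u'\mapsto\iint A\varpi\,dx_d\,dz_s$ and evaluated at $u$. Hence $\|\mathcal M\phi\|_{C^\gamma}\le C\Lambda$. For $j>j_0$, smoothness in $u'$ also gives $\|\mathcal M\phi\|_\infty\le C\Lambda2^{-j\gamma}$.

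Use the first bound in (A.3) at level $j_0$, where $\ell_{j_0}^\nu\le\tau$, and the second bound at the higher levels. Higher levels exist only if $q>p$ and $r<\nu$. In that case $\chi<1$ and $2^{-j_0}\le\tau^{1/\nu}$, so
$$\sum_{j>j_0}\ell_j^t2^{-j\gamma}\le\tau\sum_{j>j_0}2^{-(\gamma-\chi t)(j-j_0)}\le C\tau .$$
Finally, $\|\mathcal M\phi_k\|_{C^\gamma}\le C\Lambda\lambda^{-\gamma}$ for $k=1,2$, and $\ell_*^\nu\lambda^{-\gamma}\le\tau$.

(ii) Let $\tau=\rho_n$. The bound on $\upsilon_n$ follows from $2^J\le2\rho_{1n}^{-1/r}$. By (2.4),
$$\ell_j^{-q/2}\le n^{1/4}+\tau^{-q/(2\nu)}2^{-\chi q(j-j_0)/2},$$
and $\chi q>p$ whenever $j_0<J$. Summing the two geometric series gives
$$\varsigma_n\le Cn^{-1/4}\upsilon_n+Cn^{-1}\tau^{-q/(2\nu)}2^{j_0p/2}.$$
If $q>p$ or $r\ge\nu$, then $2^{j_0}\le2\tau^{-1/m}$, and the last term is at most $C\rho_{2n}$ by (2.2). Otherwise $\tau^{-q/\nu}\le\tau^{-p/r}\le2^{Jp}$, and the last term is at most $C\upsilon_n^2$. Dividing $\tau$ by $\log^3n$ changes these bounds only by powers of $\log n$. ∎

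**Lemma 4. (Decomposition of an Update)** *Let $\theta=(g,\tilde\alpha)$ be an $\mathcal H$-valued random element with $\max_j|\tilde\alpha_j-\bar\alpha_j|\le n^{-\kappa_1}$. Suppose it is independent of a block $I\ne I_0$ of size $N\ge\lfloor n/\log n\rfloor$. Put $\Delta=(\beta_1-g,\alpha-\tilde\alpha)$ and $\mathsf d=\|\Delta\|_*$. Then*
$$\theta+T^{-1}\Psi_I(\theta)=(\Pi_J\beta_1,\alpha)+T^{-1}(\mathcal L,0)+\mathcal R,$$
*where*
$$\mathcal L(u)=\frac1N\sum_{i\in I}\Pi_J(u,U_i)\,\varphi(\xi_i)\,\varepsilon_i,\qquad \varphi=A\,w\,z_s^{-\alpha_2}\,\mathcal M1 .$$
*Moreover, $\|(\mathcal L,0)\|_*\le C(n/N)^{1/2}\upsilon_n$ and*
$$\|\mathcal R\|_*\le C\Big\{\Lambda^2\tau+\frac nN\big(\varsigma_n+n^{-\kappa}\rho_{1n}\big)+n^{-\kappa}\mathsf d\Big\}.$$

*Proof.* Write $\Delta=(\Delta_0,\delta)$, and note that $|\delta|\le Cn^{-\kappa_1}$. The residuals are $e_i=\mu(\xi_i)+Z_{si}^{-\tilde\alpha_2}\varepsilon_i$, where
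$$\mu=x_d^{\tilde\alpha_1}z_s^{-\tilde\alpha_2}\{\Delta_0+(x_d^{\delta_1}-1)\beta_1\}+z_s^{\delta_2}\beta_2=\beta_2+\Phi\Delta+\mu' .$$
By Taylor's theorem and Lemma 1, $|\mu'|\le Cn^{-\kappa}(|\Delta_0(u)|+|\delta|)$.

Let $(\phi,\ell)$ be any of the pairs used in $\Psi_I$, and let $\phi_0(u)$ be an envelope for $|\phi(\xi)|$. We may take $\|\phi_0\|_1\le C$ in all cases. We may also take $\|\phi_0\|_2\le C2^{jp/2}$ at level $j$, and $\|\phi_0\|_2\le C$ for $\phi_1$ and $\phi_2$.

(i) *Conditional mean.* Given $\theta$, the mean of $\mathbb U_\ell(\phi)$ is $B_\ell(\phi,\mu)$. The following three quantities have root mean square at most $Cn^{-\kappa}\mathsf d$, by (A.1) and Minkowski's inequality.

- $B_\ell(\phi,\mu')$, by the bound on $\mu'$.
- $(B_\ell-B_0)(\phi,\Phi\Delta)$. Here $\ell\le n^{-1/(2q)}$, and the $C^{\min(t,1)}$ norms of $\mathcal M1$ and $\mathcal M\Phi\Delta$ are at most $C\Lambda$ and $C\Lambda(\|\Delta_0\|_1+|\delta|)$ respectively.
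- $(B_0-\bar B)(\phi,\Phi\Delta)$, by Lemma 1.

Sum over the $O(\log n)$ levels, using $\sum_jD_j=\Pi_J$ and Lemma 3(i). This gives
$$\|E\{\Psi_I(\theta)\mid\theta\}-T\Delta\|_*\le C(\Lambda^2\tau+n^{-\kappa}\mathsf d).$$
Since $\|\beta_1-\Pi_J\beta_1\|_\infty\le C\tau$, Lemma 2(iii) allows us to replace $\Delta$ on the left by $(\Pi_J\beta_1,\alpha)-\theta$.

(ii) *Stochastic term.* Let $F$ be the summand of $\mathbb U_\ell(\phi)$. Given $\theta$, its conditional means given the first and the second observation are
$$F_1=w\phi\,\{e\,(H_\ell*\mathcal M1)-H_\ell*\mathcal M\mu\},\qquad F_2=w\,\{H_\ell*\mathcal M(\phi\mu)-e\,(H_\ell*\mathcal M\phi)\}.$$
Put $F_1^0=w\phi\,(\mathcal M1)Z_s^{-\alpha_2}\varepsilon$, which has mean zero. We have $\sup_\xi\|\mu(\xi)-\beta_2(v)\|\le C\mathsf d$. Also, $H_\ell*\mathcal M1-\mathcal M1$ and $H_\ell*(\beta_2\mathcal M1)-\beta_2\mathcal M1$ are uniformly $O(n^{-\kappa})$. As $\theta$ is independent of the block, it follows that
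$$\|F_1-F_1^0\|\le C\|\phi_0\|_2(n^{-\kappa}+\mathsf d),\qquad \|F_2\|\le C(1+\mathsf d),\qquad \|F\|\le C\ell^{-q/2}\|\phi_0\|_2(1+\mathsf d).$$

In Hoeffding's decomposition given $\theta$, the degenerate part has second moment at most $2EF^2/\{N(N-1)\}$. Hence
$$\Big\|\mathbb U_\ell(\phi)-B_\ell(\phi,\mu)-\frac1N\sum_{i\in I}F_{1i}^0\Big\|\le C\frac{\|\phi_0\|_2(n^{-\kappa}+\mathsf d)}{\sqrt N}+C(1+\mathsf d)\Big\{\frac1{\sqrt N}+\frac{\|\phi_0\|_2}{N\ell^{q/2}}\Big\}.$$

The averages of $F_1^0$ sum over the levels to $\mathcal L(u)$. The right sides sum to at most
$$C\frac nN\Big\{\upsilon_n(n^{-\kappa}+\mathsf d)+(1+\mathsf d)\Big(\frac{\log n}{\sqrt n}+\varsigma_n\Big)\Big\}.$$
For $\phi_1$ and $\phi_2$, the average of $F_1^0$ has root mean square $O(N^{-1/2})$, and $\ell_*^{-q/2}=2^{j_0p/2}\ell_{j_0}^{-q/2}$. The same bound therefore covers the two finite-dimensional coordinates in full.

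By Lemma 3(ii), $\upsilon_n$ and $\varsigma_n$ are at most $n^{-\kappa}$, and both $n^{-\kappa}\upsilon_n$ and $n^{-1/2}\log n$ are at most $n^{-\kappa}\rho_{1n}$ after decreasing $\kappa$. Combining (i) and (ii) and applying Lemma 2(iii) gives the bound on $\mathcal R$. The bound on $\mathcal L$ follows from A1 and the boundedness of $\varphi$. ∎

**Proof of Theorem 1.** Condition on $I_0$ and work on $\mathcal E$. Let $\mathsf d_l=\|(\beta_1,\alpha)-\theta_l\|_*$, so that $\mathsf d_0\le C$. The truncation in (2.5) cannot increase the error, because its intervals contain the true degrees. Lemmas 2–4 give, in either version,
$$\mathsf d_l\le\rho_n(\log n)^C+Cn^{-\kappa}\mathsf d_{l-1}.$$
Since $S\to\infty$ and $\rho_n\ge n^{-1/2}$, it follows that
$$\mathsf d_{S-1}\le\rho_n(\log n)^C. \tag{A.4}$$

In the last update $N/n\to1$. In the basic version $\Lambda=1$ and $\tau=\rho_n$, so Lemmas 2–4 and (A.4) give $\mathsf d_S\le C\rho_n$.

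Finally,
$$|\hat f_1(x)-f_1(x)|\le C\{|\hat g(u)-\beta_1(u)|+|\hat\alpha_1-\alpha_1|\}.$$
The loss is also bounded on $\mathcal E^c$, which has probability at most $\rho_{1n}^2$. ∎

**Proof of Theorem 2 and Corollary 3.** Let $A_0=X_d^{\alpha_1}Z_s^{-\alpha_2}$. We consider laws under which
$$Y=X_d^{\alpha_1}+Z_s^{\alpha_2}(1+2^{-L}\tilde Y),\qquad \tilde Y\in\{-1,1\},\qquad E(\tilde Y\mid\xi)=A_0g_1(U)+g_2(V).$$
Then (2.1) holds with $\beta_j=1+2^{-L}g_j$, the errors are bounded, and $\sigma^2\le1$.

Fix a smooth $g_0$ supported in $[-1,1]^p$, with $g_0(0)=1$ and $\int g_0=0$. For a scale $h$ chosen below, a *bump* is a function $g_0((\cdot-u_j)/h)$ supported in $[0,1]^p$. Let $g$ range over sums of bumps with disjoint supports, including $g=0$. Two such sums are *adjacent* if they differ by one bump. For each $g$ we construct a law $\mathbb P_g$ of the sample. Below, $c_1$ is a small fixed constant.

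*Case 1: $\rho_{1n}\ge\rho_{2n}$.* Take $h=\rho_{1n}^{1/r}$, $\pi\equiv1$, $g_1=-c_1^2\rho_{1n}g$ and $g_2=0$. Conditions A1–A4 hold. Adjacent laws have Kullback–Leibler divergence at most $Cc_1^4n\rho_{1n}^2h^p=Cc_1^4$.

*Case 2: $\rho_{2n}>\rho_{1n}$.* Take
$$\ell=\rho_{2n}^{1/\nu},\qquad h=\rho_{2n}^{1/m}\ge\ell,\qquad \delta=c_1\ell^\gamma,\qquad \eta=c_1\ell^t\ge\delta .$$
By (2.2),
$$n^2\ell^qh^p\rho_{2n}^2=1,\qquad n\ell^q\le(\rho_{1n}/\rho_{2n})^{2+p/r}\to0. \tag{A.5}$$

Choose a smooth $\psi$ supported in $[-1,1]^q$ with $\sum_{k\in\mathbb Z^q}\psi^2(v-k)=1$. For independent fair signs $\mathsf s_k$, set
$$\Gamma(v)=\sum_k\mathsf s_k\,\psi(v/\ell-k).$$
Then $|\Gamma|\le C$, $E\Gamma(v)=0$, $E\Gamma(v)^2=1$ and $\|\Gamma\|_{C^a}\le C_a\ell^{-a}$. Given the signs, let
$$\pi=1+\delta\,\Gamma(v)A_0\,g(u),\qquad g_1=-\delta\eta\,g=-c_1^2\rho_{2n}g,\qquad g_2=\eta\,\Gamma .$$

Because $\int g=0$, the function $\pi$ is a density under which $V$ is uniform. Since $h\ge\ell$, we have $\|\pi-1\|_{C^\gamma}\le Cc_1$. Since $r\le m$, we have $\|g_1\|_{C^r}\le Cc_1^2$. Also $\|g_2\|_{C^t}\le Cc_1$. Thus A1–A4 hold for small $c_1$. Let $\mathbb P_g$ be the $n$-sample law averaged over the signs.

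Condition on $V_1,\dots,V_n$. Their law is the same for every $g$, and they are independent of the signs. Put $a_i=A_0(\xi_i)g(U_i)$ and $\Gamma_i=\Gamma(V_i)$. Given the signs, the density of $(\zeta_i,\tilde Y_i)$ with respect to the uniform law on $\mathcal Z\times\{-1,1\}$ is
$$\begin{aligned}\mathcal F_i&=(1+\delta\Gamma_ia_i)(1+\tilde y_i\eta\Gamma_i-\tilde y_i\delta\eta a_i)\\&=1+(\tilde y_i\eta+\delta a_i-\tilde y_i\delta^2\eta a_i^2)\Gamma_i+\tilde y_i\delta\eta a_i(\Gamma_i^2-1).\end{aligned}$$
Its average over the signs is exactly one. For bounded $a_i$, we have $\mathcal F_i=1+O(\eta)\in[1/2,2]$ and $\partial\mathcal F_i/\partial a_i=\delta\Gamma_i+O(\delta\eta)$.

Join $i$ and $i'$ when $|V_i-V_{i'}|_\infty\le2\ell$. Different connected components of this graph depend on disjoint sets of signs. The conditional density under $\mathbb P_g$ therefore factorizes over components. An isolated point contributes the factor one, whatever $g$ is.

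A component $\mathcal C$ of size $k\ge2$ contributes $\mathcal F_g^{\mathcal C}=E_{\mathsf s}\prod_{i\in\mathcal C}\mathcal F_i\ge2^{-k}$. Because $E\Gamma_i=0$ and the product of the other factors is $1+O(C^k\eta)$, the derivative of $\mathcal F_g^{\mathcal C}$ in $a_i$ is $O(C^k\delta\eta)$. Hence
$$|\mathcal F_g^{\mathcal C}-\mathcal F_{g'}^{\mathcal C}|\le C^k\delta\eta\sum_{i\in\mathcal C}|g(U_i)-g'(U_i)|.$$
For adjacent $g,g'$, the $\chi^2$ divergence of this component is thus at most $C^k\delta^2\eta^2h^p$. The same bound holds for its Kullback–Leibler divergence.

Every component contains a spanning tree. By Cayley's formula, the expected number of components of size $k$ is at most
$$\binom nk k^{k-2}(4\ell)^{q(k-1)}\le e^kn\,(4^qn\ell^q)^{k-1}.$$
The chain rule and (A.5) now give
$$KL(\mathbb P_g,\mathbb P_{g'})\le\delta^2\eta^2h^p\,n\sum_{k\ge2}C^k(n\ell^q)^{k-1}\le C\delta^2\eta^2h^pn^2\ell^q=Cc_1^4 .$$

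*Conclusion.* In both cases, Pinsker's inequality shows that adjacent laws are within total variation distance $1/2$ when $c_1$ is small. Every law entering $\mathbb P_g$ has the same first component,
$$f_1=x_d^{\alpha_1}\{1-2^{-L}c_1^2\rho_ng(u)\}.$$
If two laws are within total variation distance $1/2$ and their targets are at distance $D$ in a Hilbert norm, then the two squared risks of any estimator sum to at least $D^2/4$.

Apply this to $g=0$ and a single bump centered at $u$. This gives the pointwise bound.

For the integrated bound, fix $\asymp h^{-p}$ disjoint bumps and average the risk over all their subsets, as in Assouad's lemma. Applying the same inequality on the support of each bump yields a contribution of at least $c\rho_n^2h^p$ per bump, hence $c\rho_n^2$ in total.

Corollary 3 follows from Theorems 1 and 2 with $r=2$ and $\nu=m=4$. ∎

**Proof of Theorem 4.** Strict inequality in (3.1) gives $\rho_n=\rho_{1n}$ and $\rho_{2n}\le n^{-\kappa}\rho_n$. Also $(nh^p)^{-1/2}\ge c\rho_n$ and $2^{-J}/h\to0$. Apply Lemma 4 to the last block, using (A.4) and Lemma 3(ii). Since $\Lambda^2\tau=\rho_n/\log n$, before the final truncation we have
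$$\theta_S=(\beta_1,\alpha)+T^{-1}(\mathcal L,0)+\mathcal R',\qquad \|\mathcal R'\|_*=o(\rho_n)\ \text{ on }\mathcal E. \tag{A.6}$$
For $\vartheta\in\mathcal H$ determined by $I_0$, let $g_\vartheta$ be the function part of $T^{-1}\vartheta$. By the symmetry of $T$,
$$\langle\vartheta,T^{-1}(\mathcal L,0)\rangle=\frac1N\sum_{i\in I_S}g_\vartheta(U_i)\varphi(\xi_i)\varepsilon_i . \tag{A.7}$$

(i) *The degrees.* Take $\vartheta$ to be a unit vector in a degree coordinate. By Lemma 2(i), $\|g_\vartheta\|_2\le C$, so (A.7) is $O_p(n^{-1/2})$. Hence $\hat\alpha-\alpha=o_p(\rho_n)$.

(ii) *The weights.* The von Bahr–Esseen (1965) inequality states that independent centered variables satisfy $E|\sum_iW_i|^a\le2\sum_iE|W_i|^a$ for $1\le a\le2$. Use it with $a=1+\varrho/2$, together with a union bound over the $O(\log^{p+q+2}n)$ cubes. This shows that the histogram of $Y^2$ converges uniformly in probability to the continuous function $\pi(f^2+\sigma^2)$. By Lemma 1, $\|\bar\sigma^2-\sigma^2\|_\infty\to_p0$.

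Put $\omega=z_s^{2\alpha_2}/\sigma^2$. The function $w$ is bounded, and it converges in probability to $\omega/(\int\omega\pi\,d\zeta)^{1/2}$, uniformly for $\zeta\in\mathcal Z$ and $v$ in compact subsets of $(0,1)^q$. So $w\,\mathcal M1\to_p\omega$ in the same sense. Consequently,
$$\|\bar{\mathcal I}-\mathcal I\|_\infty\to_p0,\qquad \sup_{u'}\iiint\big(\varphi-x_d^{\alpha_1}/\sigma^2\big)^2\,dx_d\,dz_s\,dv\to_p0 . \tag{A.8}$$

(iii) *The smoothed fit.* Let $k_h=K_h(\cdot-u)$, and take $\vartheta=(\Pi_Jk_h,0)$ in (A.7). Since $K$ is Lipschitz and $2^{-J}/h\to0$, we have $\|\Pi_Jk_h-k_h\|_2=o(h^{-p/2})$. Moreover, $\Pi_Jk_h$ has bounded $L_1$ norm and is supported within $O(h)$ of $u$.

Lemma 2(ii), (A.8) and the continuity of $\mathcal I$ give
$$|T\vartheta-\mathcal I(u)\vartheta|_{\mathcal H}=o_p(h^{-p/2}).$$
By Lemma 2(i), it follows that $\|g_\vartheta-k_h/\mathcal I(u)\|_2=o_p(h^{-p/2})$.

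Computing the variance given $I_0$ and using (A.8), we find that (A.7) equals
$$\frac1{N\,\mathcal I(u)}\sum_{i\in I_S}K_h(U_i-u)\frac{X_{di}^{\alpha_1}\varepsilon_i}{\sigma^2(\xi_i)}+o_p\big((nh^p)^{-1/2}\big).$$
Since $N/n\to1$, the average may be taken over the whole sample. Combining this with (A.6) and $\hat\alpha_1-\alpha_1=o_p(\rho_n)$ proves part (i) of the theorem.

The summands in part (i) are iid with mean zero, and
$$h^pE\{K_h(U-u)^2X_d^{2\alpha_1}/\sigma^2(\xi)\}\to\|K\|_2^2\,\mathcal I(u).$$
By A5, the Lyapunov ratio is $O((nh^p)^{-\varrho/2})\to0$. This proves part (ii). ∎

## References

[1] Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* 41, 1542–1568.

[3] Giné, E. and R. Nickl (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14, 47–61.

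[4] Härdle, W., W. Kim and G. Tripathi (2000). Nonparametric estimation of additive models with homogeneous components. Discussion paper, SFB 373, Humboldt-Universität zu Berlin.

[5] Honoré, B. E. and J. L. Powell (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

[6] Horowitz, J., J. Klemelä and E. Mammen (2006). Optimal estimation in additive regression models. *Bernoulli* 12, 271–298.

[7] Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

[8] Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

[9] Lee, Y. K., E. Mammen and B. U. Park (2012). Projection-type estimation for varying coefficient regression models. *Bernoulli* 18, 177–205.

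[10] Newey, W. K., F. Hsieh and J. M. Robins (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

[11] Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

[12] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

[13] Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

[14] Tripathi, G. and W. Kim (2003). Nonparametric estimation of homogeneous functions. *Econometric Theory* 19, 640–663.

[15] van de Geer, S. and A. Muro (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

[16] von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

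[17] Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
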